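# A Necessary and Sufficient Condition for Global Convergence in Combining Classifiers and Clusterers

Claude

*Autonomous unpublished manuscript*

## Abstract

The algorithm OAC³ of Acharya, Hruschka, Ghosh and Acharyya merges classifier outputs with a similarity matrix by alternately minimizing a sum of Bregman divergences. It is known to reach the global minimum when the divergence is jointly convex. This paper determines exactly which divergences make it reach the global minimum for all similarity matrices and all class scores in the interior of the domain. The condition, called split invexity, is strictly weaker than joint convexity. When it holds, convergence is linear from every starting point, with an explicit ratio. When it fails, every fixed initialization misses the optimum on some input. For smooth separable divergences, the condition means joint convexity after a change of variable, and convergence of the objective extends to scores on the boundary. The Itakura–Saito, Bose–Einstein and LogDet divergences qualify, as do all β-divergences. Once restricted to the simplex, no β-divergence with β < 1 does.

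## 1. Introduction

A classifier applied to a new batch of data can often be improved by asking that similar instances receive similar class scores. Acharya et al. [2012; 2014] formulate this as the minimization of a sum of Bregman divergences. Their algorithm, OAC³, keeps two copies of each score vector and updates them in turn in closed form. The user may choose the divergence, so it matters which choices are safe.

Their main theorem states that OAC³ converges to the global minimum under six hypotheses, the central one being joint convexity of the divergence. They also state a q-linear rate, with unspecified ratio, for the squared loss, the KL divergence and the generalized I-divergence. Joint convexity is rare. For a smooth scalar generator $\phi$ it requires $1/\phi''$ to be concave [Bauschke and Borwein 2001]. It therefore fails for two divergences listed in their own table, Itakura–Saito and Bose–Einstein.

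We replace joint convexity by a condition that is necessary as well as sufficient (Theorem 4.2), and we make the condition explicit for the usual classes of divergences (Theorem 4.3). We also show that global convergence on all inputs forces linear convergence. For example, if the generator is smooth and separable on the positive orthant, the asymptotic ratio of successive objective gaps is at most
$$\Big(\frac{\omega}{\omega+\pi_{\min}}\Big)^2 .$$
Here $\omega$ is the largest weighted degree and $\pi_{\min}$ is the smallest input probability. This bound is the same for every qualifying divergence.

Section 2 reviews related work and Section 3 describes the algorithm. Section 4 states the characterization, Section 5 gives the rates, and Section 6 concludes. The proofs are in the appendices.

**Notation.** The Euclidean inner product and norm are $\langle\cdot,\cdot\rangle$ and $|\cdot|$. Bold letters denote tuples of vectors, as in $\mathbf x=(x_i)_{i=1}^n$. A superscript $t$ counts iterations.

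## 2. Related Work

The convergence proof of Acharya et al. [2012] uses the five-point property of Csiszár and Tusnády [1984], as does the analysis of measure propagation by Subramanya and Bilmes [2011]. Bauschke et al. [2006] treat alternating Bregman proximal steps, also under joint convexity.

The closest later work is that of Léger and Aubin-Frankowski [2023]. They derive an $O(1/t)$ rate from the five-point property and a linear rate from a strong form of it. For Bregman costs, they replace joint convexity by convexity of the partially minimized objective. That hypothesis can fail in the cases covered here. With the Itakura–Saito distance and one instance, the partially minimized objective is $(1+\omega)\log(\pi+\omega x)-\omega\log x$ up to a constant, which is not convex.

Without convexity, general analyses give stationarity rather than global optimality [Attouch et al. 2010; Kunstner et al. 2021]. Other nonlinear averaging schemes converge globally because they are homogeneous [Tudisco et al. 2021] or linear in dual coordinates [Soklakov 2026]. We know of no earlier necessary and sufficient condition on the divergence.

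Several ideas below come from elsewhere.

- Invexity is due to Hanson [1981]. A function is invex exactly when its stationary points are global minimizers [Craven and Glover 1985; Ben-Israel and Mond 1986]. Martínez-Legaz [2009] characterizes finite families with a common kernel by a theorem of the alternative. Our kernels must also act on each copy separately and serve all inputs at once.
- Reading Farkas multipliers as the weights of a problem instance is a technique from valued constraint satisfaction [Thapper and Živný 2016].
- The fixed-point argument of Lemma A.6 is modeled on convexity proofs for Chebyshev sets [Klee 1961].
- The power substitution for β-divergences appears in Cichocki and Amari [2010]. The geodesic convexity used for LogDet is standard [Wiesel 2012; Sra and Hosseini 2015].

## 3. Description of OAC³

Let $\Omega\subseteq\mathbb R^k$ be nonempty, open and convex, and let
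$$d(x,y)=d_\phi(x,y)=\phi(x)-\phi(y)-\langle x-y,\nabla\phi(y)\rangle .$$
We assume the following throughout.

- **(A1)** $\phi:\Omega\to\mathbb R$ is differentiable and strictly convex.
- **(A2)** $\Omega^*=\nabla\phi(\Omega)$ is convex.
- **(A3)** Either all sets $\{y:d(x,y)\le c\}$ are bounded, or $\phi$ is *separable*, that is, a sum of scalar functions on a product of intervals.

Assumption (A1) defines a Bregman divergence, and (A2) says that the closed-form update below is always defined. The first alternative in (A3) is property (c) of Acharya et al. [2012]. The simplex is handled in affine coordinates, so the updates stay on it. We call $\phi$ *smooth* if it is $C^2$ with positive definite Hessian.

By invariance of domain, $\nabla\phi$ is a homeomorphism onto the open set $\Omega^*$. Its inverse is $\nabla\psi$, where $\psi$ is the Legendre dual of $\phi$. With $\eta=\nabla\phi(y)$ we have $d(x,y)=\phi(x)+\psi(\eta)-\langle x,\eta\rangle$.

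An *input* consists of an integer $n\ge1$, scores $\pi_1,\dots,\pi_n\in\Omega$, a symmetric matrix $S\in[0,1]^{n\times n}$ with unit diagonal, and parameters $\alpha,\lambda>0$. Put
$$w_{ij}=\alpha s_{ij}+\lambda\,1_{i=j},\qquad \omega_j=\sum_iw_{ij},\qquad\omega=\max_j\omega_j .$$
The objective, in the left copies $\mathbf x$ and the right copies $\mathbf y$, is
$$J(\mathbf x,\mathbf y)=\sum_jd(\pi_j,y_j)+\sum_{i,j}w_{ij}\,d(x_i,y_j).\tag{1}$$
Write $m_j(\mathbf x)=\omega_j^{-1}\sum_iw_{ij}x_i$. The two block minimizers are
$$R_j(\mathbf x)=\frac{\pi_j+\omega_jm_j(\mathbf x)}{1+\omega_j},\qquad L_i(\mathbf y)=\nabla\psi\Big(\frac1{\omega_i}\sum_jw_{ij}\nabla\phi(y_j)\Big).\tag{2}$$

From $\mathbf x^0\in\Omega^n$, OAC³ computes $\mathbf y^t=R(\mathbf x^{t-1})$ and $\mathbf x^t=L(\mathbf y^t)$. We write $J_t=J(\mathbf x^t,\mathbf y^t)$. The algorithm is *started at* $o$ if all $x_i^0=o$. Its original description takes $o$ to be the uniform distribution.

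A pair is *stationary* if $\mathbf x=L(\mathbf y)$ and $\mathbf y=R(\mathbf x)$. Equivalently, the gradient of $J$ in the coordinates $(\mathbf x,\boldsymbol\eta)$ vanishes.

## 4. Convergence Analysis of OAC³

### 4.1 The characterization

**Definition 4.1.** The divergence $d$ is *split invex* if there are maps $a,b:\Omega\times\Omega\to\mathbb R^k$, vanishing on the diagonal, such that for all $x,x',y,y'\in\Omega$,
$$d(x',y')-d(x,y)\ \ge\ \langle a(x,x'),\nabla\phi(x)-\nabla\phi(y)\rangle+\langle b(y,y'),y-x\rangle.\tag{3}$$

No regularity is required of $a$ and $b$. For smooth $\phi$, joint convexity is the special case $a=x'-x$, $b=\nabla^2\phi(y)(y'-y)$.

To state the rate, define the *depth* of $p\in\Omega$ relative to $m\in\Omega$ by
$$\varepsilon(p,m)=\sup\Big\{e\in(0,1):\frac{p-em}{1-e}\in\Omega\Big\}\in(0,1].$$
For a stationary pair $(\mathbf x^*,\mathbf y^*)$ with value $J^*$, put
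$$\rho=\max_j\frac{\omega_j}{\omega_j+\varepsilon(\pi_j,m_j(\mathbf x^*))}<1,\qquad\Phi_t=\sum_j(1+\omega_j)\,d(y_j^t,y_j^*).\tag{4}$$

**Theorem 4.2 (Main theorem).** *The following are equivalent.*

- *(i) There is $o\in\Omega$ such that, for every input, OAC³ started at $o$ satisfies $J_t\to\inf J$.*
- *(ii) For every input, every stationary pair is a global minimizer of $J$.*
- *(iii) The divergence is split invex.*
- *(iv) For every input, $J$ has exactly one stationary pair, and it is the global minimizer. The iterates converge to it from every $\mathbf x^0\in\Omega^n$, and*
$$(J_{t+1}-J^*)+\Phi_{t+1}\le(\rho+o(1))\,\Phi_t.\tag{5}$$

*Every jointly convex divergence satisfies these conditions.*

The proof is in Appendix A and has three parts. Summing (3) over the similarity graph gives (iv). If (3) has no solution, Farkas' lemma produces a weighted bipartite graph with a non-optimal stationary pair, and we convert this graph into a legitimate input. Finally, Brouwer's theorem shows that no fixed initialization succeeds on all inputs once such a pair exists.

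### 4.2 Which divergences qualify

**Theorem 4.3.** *Let $\phi$ be smooth.*

- *(a) If $\Omega^*=\mathbb R^k$, then $d_\phi$ is split invex if and only if it is jointly convex.*
- *(b) If $\Omega=\mathbb R^k$, then $d_\phi$ is split invex if and only if $d_\psi$ is jointly convex.*
- *(c) If $\Omega=\Omega^*=\mathbb R^k$, then $d_\phi$ is split invex if and only if $\phi$ is quadratic.*
- *(d) If $k=1$, then $d_\phi$ is split invex if and only if $d_\phi(x,y)$ is a convex function of $(z(x),z(y))$ for some $C^1$ map $z:\Omega\to\mathbb R$ with positive derivative. A separable divergence is split invex if and only if each of its scalar terms is.*

Table I lists the consequences, which are verified in Appendix A.4.

**Table I. Convergence of OAC³ for common divergences.**

| Divergence | Domain | Jointly convex | Optimal on every input | Coordinate $z$ |
|---|---|---|---|---|
| Squared, logistic, KL, generalized I | usual | yes | yes | $x$ |
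| Itakura–Saito | orthant | no | yes | $\log x$ |
| Bose–Einstein | orthant | no | yes | $\log(1+x)$ |
| β-divergence, $\beta\ne0$ | orthant | iff $1\le\beta\le2$ | yes | $x^\beta/\beta$ |
| LogDet | positive definite matrices | no | yes | geodesics |
| β-divergence, $\beta<1$ | simplex | no | no | none |
| $\phi=\cosh x$ or $x^2+x^4$ | $\mathbb R$ | no | no | none |

Ensembles of hard classifiers produce scores with zero entries. In the separable case these can be allowed.

**Theorem 4.4.** *Let $\phi$ be smooth and separable, and let $d$ be split invex. Allow each coordinate of a score to be a finite endpoint of its interval at which the scalar generator has a finite limit. Then $J_t\to\inf J$ from every $\mathbf x^0\in\Omega^n$.*

## 5. Analysis of Rate of Convergence for OAC³

Inequality (5) needs no second derivatives. Its ratio can be bounded before running the algorithm. If $\Omega=\mathbb R^k$, then $\rho=\omega/(\omega+1)$. Suppose instead that the scores are probability vectors with entries at least $\pi_{\min}$, and that either $\Omega$ is the simplex or $\phi$ is separable on the positive orthant. The entries of $m_j(\mathbf x^*)$ are then at most 1, so
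$$\rho\le\frac{\omega}{\omega+\pi_{\min}}.$$

For smooth $\phi$ there is also a bound valid at every iteration. Let $K\subset\Omega$ be a compact convex set containing the scores and all $y_j^t$. Such a set exists by Lemma A.1. Suppose that $\mu I\preceq\nabla^2\phi\preceq MI$ on $K$ with $\mu>0$, and put
$$\kappa=1+\frac{\operatorname{diam}K}{\operatorname{dist}(K,\partial\Omega)},$$
with $\kappa=1$ when $\Omega=\mathbb R^k$.

**Theorem 5.1.** *Let $\phi$ be smooth and $d$ split invex. For every input, every starting point and every $t\ge1$,*
$$J_{t+1}-J^*\le\Big(1-\frac{(\mu/M)^2}{(1+\omega)\kappa^3}\Big)(J_t-J^*).\tag{6}$$
*Moreover, as $t\to\infty$,*
$$J_{t+1}-J^*\le(\rho^2+o(1))(J_t-J^*).\tag{7}$$
*For every such divergence and every $\omega>0$, the ratio $\rho^2$ is attained on some input.*

The proof is in Appendix B. For separable $\phi$, one may take $K$ to be any compact box in $\Omega$ containing the scores and the starting values. For bounded $\Omega$, one may take $K=(K_0+\omega\overline\Omega)/(1+\omega)$, where $K_0\subset\Omega$ is compact, convex and contains the scores. In both cases the ratio in (6) depends on the graph and on $n$ only through $\omega$.

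## 6. Concluding Remarks

For interior scores, a divergence either makes OAC³ converge linearly to the unique optimum on every input, or makes every fixed initialization fail on some input. Split invexity decides between the two. The domain matters: the Itakura–Saito distance is safe on the orthant but not on the simplex.

Two questions remain open. The failing inputs use general similarity matrices, and we do not show that they are typical or that they arise from cluster ensembles. Also, Theorem 4.4 treats boundary scores only for separable generators and gives no linear rate.

## Appendix A. Proofs for Convergence of OAC³

### A.1 Preliminaries

Expanding $d$ and using (2) gives the usual centroid identities [Banerjee et al. 2005]:
$$\begin{aligned}J(\mathbf x,\mathbf y)&=J(\mathbf x,R(\mathbf x))+\sum_j(1+\omega_j)\,d(R_j(\mathbf x),y_j)\\&=J(L(\mathbf y),\mathbf y)+\sum_i\omega_i\,d(x_i,L_i(\mathbf y)).\end{aligned}\tag{8}$$
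In particular, $J_t$ is nonincreasing. In the coordinates $\eta_j=\nabla\phi(y_j)$, the *reduced objective* $F=J(L(\mathbf y),\mathbf y)$ is the $C^1$ function
$$F(\boldsymbol\eta)=\sum_j\big[(1+\omega_j)\psi(\eta_j)-\langle\pi_j,\eta_j\rangle+\phi(\pi_j)\big]-G(\boldsymbol\eta),\tag{9}$$
where $G(\boldsymbol\eta)=\sum_i\omega_i\,\psi\big(\omega_i^{-1}\sum_jw_{ij}\eta_j\big)$.

**Lemma A.1.** *Fix $n$, an upper bound on $\omega$, and a compact set $K_0\subset\Omega$. There is a compact subset of $\Omega$ that contains all iterates whenever the scores and starting values lie in $K_0$.*

*Proof.* If $\phi$ is separable, both updates are coordinatewise means. The iterates then stay in the smallest box containing $K_0$.

Otherwise, continuity bounds $J(\mathbf x^0,\mathbf y^1)$ uniformly, so $d(\pi_j,y_j^t)$ is uniformly bounded. Choose $\delta>0$ so that the closed $\delta$-neighborhood of $K_0$ lies in $\Omega$. For every unit vector $u$,
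$$0\le d(\pi_j+\delta u,y_j^t)=d(\pi_j,y_j^t)+\phi(\pi_j+\delta u)-\phi(\pi_j)-\delta\langle u,\nabla\phi(y_j^t)\rangle.$$
Thus $\nabla\phi(y_j^t)$ is uniformly bounded, and so is $d(p,y_j^t)$ for a fixed $p\in K_0$. By (A3), the points $y_j^t$ are uniformly bounded.

By (2) and convexity, their distance to $\partial\Omega$ is at least $\delta/(1+\omega)$. They therefore lie in a compact set $K_1\subset\Omega$. For $t\ge1$, the left copies lie in the compact set $\nabla\psi(\operatorname{conv}\nabla\phi(K_1))$. ∎

### A.2 Sufficiency

Assume (3). Given $\mathbf y,\mathbf y'\in\Omega^n$, put $b_j=b(y_j,y_j')$ and
$$E_j(p)=d(p,y_j')-d(p,y_j)-\langle b_j,y_j-p\rangle.$$
This function is affine in $p$, and $E_j(y_j)=d(y_j,y_j')$. It is nonnegative on $\Omega$, by (3) with $x=x'=p$. The definition of depth then gives
$$E_j(p)\ge\varepsilon(p,m)E_j(m)\qquad(p,m\in\Omega).\tag{10}$$

**Lemma A.2.** *Let $\mathbf x=L(\mathbf y)$, $\mathbf y^+=R(\mathbf x)$, $m_j=m_j(\mathbf x)$ and $\rho_j=\omega_j/(\omega_j+\varepsilon(\pi_j,m_j))$. For all $\mathbf x',\mathbf y'$,*
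$$J(\mathbf x',\mathbf y')-J(\mathbf x,\mathbf y)\ge\sum_j\big[E_j(\pi_j)+(1+\omega_j)\langle b_j,y_j-y_j^+\rangle\big],\tag{11}$$
$$E_j(\pi_j)\ge(1-\rho_j)(1+\omega_j)E_j(y_j^+).\tag{12}$$

*Proof.* Sum (3) over the pairs $(i,j)$ with weights $w_{ij}$. The terms containing $a$ cancel because $\mathbf x=L(\mathbf y)$. The remaining terms equal $\sum_j\omega_j\langle b_j,y_j-m_j\rangle$. Adding the definition of $E_j(\pi_j)$ for each $j$ gives (11).

Since $E_j$ is affine, $(1+\omega_j)E_j(y_j^+)=E_j(\pi_j)+\omega_jE_j(m_j)$. Bounding $E_j(m_j)$ by (10) gives (12). ∎

**Lemma A.3.** *Condition (iii) implies (iv).*

*Proof.* By Lemma A.1, $\mathbf y^t$ has cluster points in $\Omega^n$. The updates are continuous and $J_t$ converges, so one iteration from a cluster point leaves $F$ unchanged. By (8), each cluster point gives a stationary pair.

At a stationary pair we have $\mathbf y^+=\mathbf y=\mathbf y^*$, so Lemma A.2 yields
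$$J(\mathbf x',\mathbf y')-J^*\ge(1-\rho)\sum_j(1+\omega_j)\,d(y_j^*,y_j').\tag{13}$$
Hence every stationary pair is a global minimizer, and there is only one. The iterates converge to it.

Next apply Lemma A.2 with $\mathbf y=\mathbf y^t$ and $(\mathbf x',\mathbf y')=(\mathbf x^*,\mathbf y^*)$. In (11), substitute
$$\langle b_j,y_j-y_j^+\rangle=d(y_j^+,y_j^*)-d(y_j^+,y_j)-E_j(y_j^+).$$
Using (8) and (12), we obtain
$$J(\mathbf x^t,\mathbf y^{t+1})-J^*+\Phi_{t+1}\le\sum_j\rho_j(1+\omega_j)E_j(y_j^{t+1}).$$
By (10), $E_j(y_j^{t+1})\le d(y_j^t,y_j^*)/\varepsilon(y_j^t,y_j^{t+1})$.

Depth is lower semicontinuous because $\Omega$ is open, and $\varepsilon(p,p)=1$. Thus $\varepsilon(y_j^t,y_j^{t+1})\to1$ and $\limsup_t\rho_j\le\rho$. Since $J_{t+1}\le J(\mathbf x^t,\mathbf y^{t+1})$, inequality (5) follows. ∎

### A.3 Necessity

A *network* has finite sets of left and right nodes, weights $w_{ij}\ge0$ with $\sum_jw_{ij}>0$, and weights $c_j>0$. Given scores $\pi_j\in\Omega$, its objective is
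$$\sum_jc_jd(\pi_j,y_j)+\sum_{i,j}w_{ij}d(x_i,y_j).$$
Stationarity means that, for all $i$ and $j$,
$$\sum_jw_{ij}\big(\nabla\phi(x_i)-\nabla\phi(y_j)\big)=0,\qquad c_j(y_j-\pi_j)+\sum_iw_{ij}(y_j-x_i)=0.\tag{14}$$
Call the network *bad* if, for some scores, it has a stationary pair that is not a global minimizer.

**Lemma A.4.** *If a bad network exists, then (ii) fails.*

*Proof.* Badness survives small changes of the weights. Indeed, keep $\mathbf y$ fixed and solve (14), first for $\mathbf x$ and then for the scores. The solution depends continuously on the weights. So the scores remain in $\Omega$, and a strictly better pair remains strictly better. We may therefore assume that all $w_{ij}$ are positive and all $c_j$ are rational.

Let $V$ be the disjoint union of the two node sets. Form a network whose left and right nodes are both indexed by $V$. For original left nodes $i$ and right nodes $j$, set $\hat w_{ij}=\hat w_{ji}=w_{ij}$, $\hat c_j=c_j$ and $\hat c_i=1$. All other weights are zero.

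This network is the disjoint union of the original and a transposed copy. The copy has a stationary pair in which all scores and variables coincide, so the union is bad. It stays bad after we set $\hat w_{pp}=\tau\hat c_p$ for all $p\in V$, with $\tau>0$ small.

Choose an integer $N$ such that every $N\hat c_p$ is an integer, and replace $p$ by $N\hat c_p$ instances with score $\pi_p$. Assign the following weights:

- $\tau$ between an instance and itself;
- $0$ between distinct instances of the same $p$;
- $\hat w_{pq}/(N\hat c_p\hat c_q)$ between instances of $p$ and of $q\ne p$.

For large $N$, these are the weights of an input with $\alpha=\lambda=\tau/2$. Give every instance the values of its node. Then (1) equals $N$ times the network objective, and the stationarity equations of an instance of $p$ are those of $p$ divided by $\hat c_p$. So this input has a non-optimal stationary pair. ∎

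**Lemma A.5.** *If no network is bad, then (iii) holds.*

*Proof.* Regard all the vectors $a(x,x')$ and $b(y,y')$ as unknowns. Impose the linear inequalities (3), together with
$$\langle b(y,y'),y-p\rangle\le d(p,y')-d(p,y)\qquad(p,y,y'\in\Omega).\tag{15}$$

*Every finite subsystem is solvable.* Suppose one is not. Index the pairs occurring in it as $(x_i,x_i')$ and $(y_j,y_j')$. Farkas' lemma gives multipliers $w_{ij}\ge0$ for (3) and $c_{jp}\ge0$ for (15) such that the coefficients of all unknowns cancel and
$$\sum_{i,j}w_{ij}\big[d(x_i',y_j')-d(x_i,y_j)\big]+\sum_{j,p}c_{jp}\big[d(p,y_j')-d(p,y_j)\big]<0.$$

For each $j$, add a small positive multiplier for $p=y_j$. This preserves both the cancellation and the strict inequality. Discard left nodes of total weight zero, and put
$$c_j=\sum_pc_{jp},\qquad\pi_j=c_j^{-1}\sum_pc_{jp}\,p .$$
The cancellation is now exactly (14). Since $d(p,y_j')-d(p,y_j)$ is affine in $p$, the strict inequality says that $(\mathbf x',\mathbf y')$ has a smaller objective than $(\mathbf x,\mathbf y)$. The network is bad, a contradiction.

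*Finitely many inequalities confine each unknown to a compact box.* For $b(y,y')$, use (15) with $p=y\pm\delta e_\ell$, where the $e_\ell$ are the coordinate vectors and $\delta$ is small. These inequalities force $b(y,y)=0$ when $y'=y$. For $a(x,x')$, use (3) with $y'=y$ and $\nabla\phi(y)=\nabla\phi(x)\pm\delta e_\ell$, together with the inequalities that force these $b(y,y)$ to vanish.

Given a finite subsystem, add the confining inequalities of its unknowns and solve. This shows that the subsystem has a solution in the product of all the boxes. By Tychonoff's theorem, the whole system has a solution.

Finally, reset $a(x,x)=0$ for every $x$. The affected instances of (3) become instances of (15), so they still hold. ∎

**Lemma A.6.** *Condition (i) implies (ii).*

*Proof.* Fix an input and a stationary pair $(\bar{\mathbf x},\bar{\mathbf y})$. Let $\bar{\boldsymbol\eta}$ be the dual coordinates of $\bar{\mathbf y}$. Put
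$$D(\boldsymbol\eta)=\sum_jd(\bar y_j,y_j),\qquad F_s=sF+(1-s)D\qquad(0\le s\le1).$$
Then $\nabla F_s(\bar{\boldsymbol\eta})=0$ for all $s$, and $\bar{\boldsymbol\eta}$ minimizes $F_0$. We must show that it minimizes $F_1$.

Let $\mathcal B\subset\mathbb R^{kn}$ be the closed ball about the origin of small radius $\delta$. For $s\in(0,1]$ and $\mathbf p\in\mathcal B$, consider the input with parameters $s\alpha,s\lambda$ and scores $s\pi_j+(1-s)\bar y_j+p_j$. These scores lie in a fixed compact subset of $\Omega$. By (9), the reduced objective is $F_s-\langle\mathbf p,\cdot\rangle$ up to a constant.

Start all these inputs at $o$. By Lemma A.1, their dual iterates lie in one compact convex set $\mathcal K\subset(\Omega^*)^n$, which we take to contain $\bar{\boldsymbol\eta}$. Let $C>0$ be a Lipschitz constant of $F-D$ on $\mathcal K$.

Suppose that $\bar{\boldsymbol\eta}$ minimizes $F_{s_0}$, and let $s_0<s\le\min\{1,s_0+\delta/(2C)\}$. It suffices to show that it minimizes $F_s$, since finitely many such steps reach $s=1$.

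Let $\boldsymbol\eta^t(\mathbf p)$ be the $t$-th dual iterate, which is continuous in $\mathbf p$. By (i), the values $F_s(\boldsymbol\eta^t(\mathbf p))-\langle\mathbf p,\boldsymbol\eta^t(\mathbf p)\rangle$ decrease to
$$v(\mathbf p)=\inf\big(F_s-\langle\mathbf p,\cdot\rangle\big).$$
This infimum therefore equals the minimum over $\mathcal K$, so $v$ is continuous. By Dini's theorem, the error is at most $e_t$ on all of $\mathcal B$, where $e_t\to0$.

Let $\Pi$ be the projection onto $\mathcal B$. By Brouwer's theorem, the map $\mathbf p\mapsto\Pi(\mathbf p+\bar{\boldsymbol\eta}-\boldsymbol\eta^t(\mathbf p))$ has a fixed point $\mathbf p_t$. Put $\boldsymbol\zeta_t=\boldsymbol\eta^t(\mathbf p_t)$. Then $\bar{\boldsymbol\eta}-\boldsymbol\zeta_t$ lies in the normal cone of $\mathcal B$ at $\mathbf p_t$. Hence
$$\begin{aligned}\delta|\bar{\boldsymbol\eta}-\boldsymbol\zeta_t|=\langle\mathbf p_t,\bar{\boldsymbol\eta}-\boldsymbol\zeta_t\rangle&\le F_s(\bar{\boldsymbol\eta})-F_s(\boldsymbol\zeta_t)+e_t\\&\le(s-s_0)C|\bar{\boldsymbol\eta}-\boldsymbol\zeta_t|+e_t.\end{aligned}$$
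Thus $\boldsymbol\zeta_t\to\bar{\boldsymbol\eta}$. If $\mathbf p$ is a cluster point of $\mathbf p_t$, then $\bar{\boldsymbol\eta}$ minimizes $F_s-\langle\mathbf p,\cdot\rangle$. This forces $\mathbf p=\nabla F_s(\bar{\boldsymbol\eta})=0$, so $\bar{\boldsymbol\eta}$ minimizes $F_s$. ∎

**Proof of Theorem 4.2.** Lemmas A.3–A.6 give (i)⇒(ii)⇒(iii)⇒(iv), and (iv)⇒(i) is immediate.

Suppose that $d$ is jointly convex. Up to a constant, $\langle p'-p,\nabla\phi(\cdot)\rangle$ equals $d(p,\cdot)-d(p',\cdot)$, a difference of convex functions. So $\nabla\phi$ is locally Lipschitz. At a stationary pair, $J$ has derivative zero in $(\mathbf x,\boldsymbol\eta)$, and hence also in $(\mathbf x,\mathbf y)$. Convexity gives (ii). ∎

### A.4 The explicit criteria

In the scalar case, write $f=\phi'$ and $h=\phi''$.

**Lemma A.7.** *Let $k=1$, let $\phi$ be smooth, and let $d$ be split invex. There is a locally bounded Borel function $A$ such that*
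$$P(x,y):=h(x)+A(x)\big(f(x)-f(y)\big)>0\qquad(x,y\in\Omega),$$
*and such that $d$ is jointly convex in the coordinate $z$ given by $dz/dx=\exp(-\int^xA)$.*

*Proof.* Expanding $d$ shows that (3) is equivalent to
$$\begin{aligned}(x'-x)(f(y')-f(y))\le{}&d(x',x)+d(y,y')\\&+\big(x'-x-a(x,x')\big)(f(x)-f(y))\\&+\big(f(y')-f(y)-b(y,y')\big)(y-x).\end{aligned}\tag{16}$$
For small $r>0$, put
$$A_r(x)=\frac{2\,[r-a(x,x+r)]}{r^2},\qquad B_r(y)=\frac{2\,[r-b(y,f^{-1}(f(y)+r))]}{r^2}.$$
Taking $y'=y$ in (16), with $y$ on either side of $x$, shows that $A_r(x)$ is bounded as $r\to0$. Taking $x'=x$ shows the same for $B_r(y)$.

By the Markov–Kakutani theorem, there is a generalized limit at $0^+$ that is invariant under all dilations $r\mapsto ur$. It is a positive linear functional on germs of bounded functions that extends the ordinary limit. Let $A(x)$ and $B(y)$ be the generalized limits of $A_r(x)$ and $B_r(y)$. Put
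$$Q(x,y)=1/h(y)+B(y)(y-x).$$
In (16), take $x'=x+ru$ and $f(y')=f(y)+rv$. Multiply by $2/r^2$ and apply the generalized limit. This gives $2uv\le Pu^2+Qv^2$ for all $u,v>0$, that is,
$$P>0,\qquad Q>0,\qquad PQ\ge1.\tag{17}$$

To obtain measurability, replace $A(x)$ by
$$\sup_{y<x}\frac{1/Q(x,y)-h(x)}{f(x)-f(y)}.$$
This function is lower semicontinuous and is at most the old $A(x)$. The inequality $P\ge1/Q$ holds for $y<x$ by construction. It persists for $y\ge x$, where lowering $A$ cannot decrease $P$. In the same way, using the new $P$, replace $B(y)$ by
$$\sup_{x<y}\frac{1/P(x,y)-1/h(y)}{y-x}.$$
Both functions are now Borel and (17) still holds. Positivity of $P$ and $Q$ makes them locally bounded.

Define $z$ as in the statement. Define $\zeta$ on $\Omega^*$ by $d\zeta/d\eta=\exp(-\int^\eta B\circ f^{-1})$. Their inverses $g$ and $\chi$ have locally Lipschitz derivatives, and almost everywhere
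$$g''=A(g)\,(g')^2,\qquad\chi''=B(f^{-1}(\chi))\,(\chi')^2 .$$
In these coordinates the divergence is $\Delta(u,v)=\phi(g(u))+\psi(\chi(v))-g(u)\chi(v)$. Its gradient is locally Lipschitz, and almost everywhere
$$\nabla^2\Delta=\begin{pmatrix}(g')^2P&-g'\chi'\\-g'\chi'&(\chi')^2Q\end{pmatrix}\succeq0.$$
Mollification shows that $\Delta$ is convex.

Since $\Delta\ge0$, its zero set is convex. This set is the graph of $\zeta\circ f\circ g$, so that function is affine. Thus $\zeta(f(y))$ is an affine function of $z(y)$, and $d$ is convex in $(z(x),z(y))$. ∎

**Proof of Theorem 4.3.** (a) Assume (3) and take $y'=y$. Then
$$d(x',x)+\langle x'-x-a(x,x'),\nabla\phi(x)-\eta\rangle\ge0\qquad\text{for all }\eta\in\mathbb R^k,$$
so $a(x,x')=x'-x$. Now take $x'=y'$ in (3). It becomes $d(y',x)\ge d(y',y)+\langle b(y,y'),y-x\rangle$, with equality at $x=y$. Differentiating in $x$ at that point gives $b(y,y')=\nabla^2\phi(y)(y'-y)$. So (3) is the gradient inequality for joint convexity. The converse is immediate.

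(b) We have $d_\phi(x,y)=d_\psi(\nabla\phi(y),\nabla\phi(x))$. Thus (3) for $\phi$ is (3) for $\psi$ with $a$ and $b$ exchanged. The argument for (a) did not use (A3), so it applies to $\psi$. It also gives $b(y,y')=\nabla\phi(y')-\nabla\phi(y)$.

(c) The two formulas for $b$ make $\nabla\phi$ affine. Conversely, a quadratic generator gives a jointly convex divergence.

(d) Necessity is Lemma A.7. Conversely, if $z$ exists, then $J$ is convex in these coordinates, so (ii) holds.

For separable $\phi$, the problem splits by coordinates. Every scalar input extends to a full input by making all scores equal in each other coordinate. Hence (ii) holds for $\phi$ exactly when it holds for each scalar term. ∎

**Verification of Table I.** The first row consists of jointly convex divergences. The last row follows from Theorem 4.3(c).

*Itakura–Saito.* With $x=e^u$ and $y=e^v$, the divergence is $e^{u-v}-(u-v)-1$, which is convex.

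*β-divergences.* Here $h(x)=x^{\beta-2}$. The cases $\beta=0$ and $\beta=1$ are Itakura–Saito and generalized I. Otherwise put $u=x^\beta$ and $v=y^\beta$. The divergence is a linear function plus $u^{1/\beta}v^{1-1/\beta}/(1-\beta)$. This is the perspective of $u^{1/\beta}/(1-\beta)$, whose second derivative is $\beta^{-2}u^{1/\beta-2}>0$. It is therefore convex.

*Bose–Einstein.* Here $f(x)=\log\frac{x}{1+x}$. With $x=e^u-1$ and $y=e^v-1$,
$$d_{uu}=(1+x)\Big(\frac1x+f(x)-f(y)\Big),\qquad d_{vv}=\frac{x(1+y)}{y^2},\qquad d_{uv}=-\frac{1+x}{y}.$$
The bound $\log r\ge1-1/r$ gives $f(x)-f(y)\ge\frac{x-y}{x(1+y)}$. Hence $d_{uu}\ge\frac{(1+x)^2}{x(1+y)}$ and $d_{uu}d_{vv}\ge d_{uv}^2$.

*LogDet.* The divergence is $\sum(\sigma-\log\sigma-1)$, summed over the eigenvalues $\sigma$ of $XY^{-1}$. This gives (A3), and $\Omega^*$ is the negative definite cone. Any two positive definite matrices are joined by a curve $Ue^{r\Lambda}U^\top$ with $\Lambda$ diagonal. Along two such curves, $\operatorname{tr}(XY^{-1})$ is a nonnegative combination of exponentials in $r$, and $\log\det(XY^{-1})$ is affine. So $J$ is convex along a smooth curve from a stationary pair to any other pair, which proves (ii).

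*The simplex with $\beta<1$.* Since $f(0^+)=-\infty$, each function $\phi-\langle\eta,\cdot\rangle$ attains its minimum in the interior. So $\Omega^*$ is the whole space. The scalar divergence satisfies
$$d_{yy}=y^{\beta-2}\big[\beta-1+(2-\beta)x/y\big].$$
Let the first coordinates of the two arguments be $r^2$ and $r$, with the other coordinates bounded away from zero. As $r\to0$, the second derivative in the right argument along $e_1-e_2$ tends to $-\infty$. The divergence is not jointly convex, and Theorem 4.3(a) applies.

### A.5 Scores on the boundary

**Proof of Theorem 4.4.** The problem splits by coordinates and by connected components. We may assume that $k=1$ and that the graph is connected. The iterates stay in $\Omega$ because $\omega_j>0$, and (8) remains valid.

We first examine each end $e$ of $\Omega$. If no score equals $e$, the iterates stay away from $e$, because the updates are means. Suppose that some score equals $e$ and that $f$ is bounded near $e$. There are two cases.

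- If all scores equal $e$, the largest distance to $e$ shrinks by a factor of at most $\omega/(1+\omega)$ per iteration. Then $J_t\to0$, and the theorem holds.
- Otherwise some $\pi_j\ne e$, and $y_j^t$ stays away from $e$. Since $f$ is bounded near $e$, (2) passes this property to the neighboring left copies, and from them to the neighboring right copies. By connectivity, all iterates stay away from $e$.

Fix $(\mathbf x',\mathbf y')\in\Omega^n\times\Omega^n$. We can now choose an interval $U\subseteq\Omega$ containing all $x_i^t$ and $x_i'$, such that each end of $U$ either lies in $\Omega$ or is an end of $\Omega$ where $f$ is unbounded.

Take $A$ and $z$ from Lemma A.7, and put
$$a_i(x)=\frac{z(x_i')-z(x)}{dz/dx},\qquad\Lambda_i(x)=\int_x^{x_i'}a_i(u)h(u)\,du\ \ge0.$$
The objective is convex in the $z$-coordinates, since a term with a boundary score is a limit of convex functions. At $(\mathbf x^t,\mathbf y^{t+1})$, its derivative in the right copies is zero. The gradient inequality therefore gives
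$$J_{t+1}-J(\mathbf x',\mathbf y')\le\sum_i\omega_i\,a_i(x_i^t)\big(f(x_i^{t+1})-f(x_i^t)\big).\tag{18}$$

The function $a_i$ is locally Lipschitz, with derivative $-1+Aa_i$ almost everywhere. If $f$ is unbounded below, then $P>0$ forces $A\ge0$, so $Aa_i\ge0$ to the left of $x_i'$. If $f$ is unbounded above, then $A\le0$, so $Aa_i\ge0$ to the right of $x_i'$. By the choice of $U$, there is $C\ge0$ such that every $a_i(x)+Cx$ is nondecreasing on $U$.

Integrate this monotonicity against $h(u)\,du$, using $\int_x^{\tilde x}(u-x)h(u)\,du=d(x,\tilde x)$. For $x,\tilde x\in U$ we get
$$a_i(x)\big(f(\tilde x)-f(x)\big)\le\Lambda_i(x)-\Lambda_i(\tilde x)+C\,d(x,\tilde x).$$
By (8), $\sum_i\omega_id(x_i^t,x_i^{t+1})\le J_t-J_{t+1}$. Summing (18) over $t=1,\dots,T$ gives
$$T\big(J_{T+1}-J(\mathbf x',\mathbf y')\big)\le\sum_i\omega_i\Lambda_i(x_i^1)+CJ_1.$$
Thus $\lim J_t\le J(\mathbf x',\mathbf y')$, and the comparison pair was arbitrary. ∎

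## Appendix B. Proof for Analysis of Rate of Convergence

**Proof of Theorem 5.1.** Apply (11) with $\mathbf y=\mathbf y^t$ and $(\mathbf x',\mathbf y')=(\mathbf x^*,\mathbf y^*)$. Put
$$r=\operatorname{dist}(K,\partial\Omega),\qquad u_j=|y_j^t-y_j^*|,\qquad v_j=|y_j^t-y_j^{t+1}| .$$
The gradient of $E_j$ is $g_j=b_j-\nabla\phi(y_j^*)+\nabla\phi(y_j^t)$. Since $E_j\ge0$ on $\Omega$, we have $|g_j|\le E_j(p)/r$ for every $p\in K$.

The choice $p=y_j^t$ gives
$$|b_j|\le Mu_j+\frac{Mu_j^2}{2r}\le M\kappa u_j .$$
The choice $p=\pi_j$ gives $E_j(y_j^t)\le\kappa E_j(\pi_j)$, so $E_j(\pi_j)\ge\mu u_j^2/(2\kappa)$. Therefore
$$J_t-J^*\le\sum_j\Big[(1+\omega_j)M\kappa u_jv_j-\frac{\mu u_j^2}{2\kappa}\Big]\le\frac{M^2\kappa^3}{2\mu}\sum_j(1+\omega_j)^2v_j^2.$$
By (8), $J_t-J_{t+1}\ge\frac\mu2\sum_j(1+\omega_j)v_j^2$. These two bounds give (6).

For (7), let $H$ be the block diagonal matrix with blocks $(1+\omega_j)\nabla^2\psi(\eta_j^*)$, and let $\Gamma=\nabla^2G(\boldsymbol\eta^*)\succeq0$. By (9), $\nabla^2F(\boldsymbol\eta^*)=H-\Gamma$. Expanding (13) to second order gives $H-\Gamma\succeq(1-\rho)H$. Thus $0\preceq\Gamma\preceq\rho H$.

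One iteration is given by $(1+\omega_j)\nabla\psi(\eta_j^+)=\pi_j+\nabla_jG(\boldsymbol\eta)$. Its Jacobian at $\boldsymbol\eta^*$ is $H^{-1}\Gamma$. Diagonalizing $H$ and $\Gamma$ simultaneously shows that this Jacobian has norm at most $\rho$ in the norm $\|\mathbf v\|^2=\mathbf v^\top(H-\Gamma)\mathbf v$. Since
$$F(\boldsymbol\eta)-J^*=\big(\tfrac12+o(1)\big)\|\boldsymbol\eta-\boldsymbol\eta^*\|^2,$$
inequality (7) follows.

Finally, let all scores equal $\pi$ and all degrees equal $\omega$, and start at $o\ne\pi$. Then $\rho=\omega/(1+\omega)$ and $x_i^t=y_i^t=\pi+\rho^t(o-\pi)$. Hence $J^*=0$ and $J_{t+1}/J_t\to\rho^2$. ∎
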